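# Sharp Margin Certificates for Voting Classifiers under Mixing Dependence

Claude

*Autonomous unpublished manuscript*

## Abstract

Margin bounds for votes trained on a dependent stream are usually obtained by blocking. This loses a logarithm under geometric $\beta$-mixing and a power of the sample size under polynomial mixing. We prove a certificate for finite base classes that avoids both losses. It holds for every stationary $\beta$-mixing process at every confidence level, and it improves as the risk falls.

Write $D=\theta^{-2}\log(2|\mathcal H|)$ for base class $\mathcal H$ and margin $\theta$. At risk level $p$ and fixed confidence, the gap between risk and empirical margin tail is $O(\log(e/p)\sqrt{\tau pD/n})$ when $\beta(k)\le e^{-k/\tau}$. When $\beta(k)\le(k+1)^{-r}$, it is $O(\sqrt{p^{1-1/r}D/n})$ for $r>1$ and $O((D/n)^{r/(r+1)})$ for $r<1$. For these families we prove matching lower bounds, including the dependence on the confidence level. One ingredient is a geometrically mixing process that fills a window of length $n$ with a rare symbol with probability at least $e^{-Cn/\log n}$.

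## 1 Introduction

A weighted vote tends to generalize when most training examples have a large margin, however many base rules it combines. Schapire et al. (1998) made this precise, and Gao and Zhou (2013) obtained a bound that improves with the empirical margin tail. For independent data and a finite base class the question is now settled: Larsen and Schalburg (2025) match the lower bound of Grønlund, Kamma, and Larsen (2020).

Much less is known when the observations form a dependent stream. Habib and Shihab (2026) give a certificate of order $\sqrt{(D+\log(1/\delta))/\mu}$ for a $\beta$-mixing sample cut into $2\mu$ blocks of length $a_0$, subject to the coupling budget $4(\mu-1)\beta(a_0)<\delta$. They also transfer any i.i.d. theorem to a spaced subsample under a similar budget. Both routes require all blocks to decouple simultaneously. Under geometric mixing this leaves about $n/(\tau\log(n/\delta))$ blocks, and under polynomial mixing only about $n^{r/(r+1)}$. Their lower bound concerns fixed votes, so the optimal certificate for learned votes remains undetermined.

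We prove three results. First, for a vote *learned* from any stationary $\beta$-mixing stream, we give a certificate on the full sample that has no coupling budget (Theorem 1). Up to constants it implies the main theorem of Habib and Shihab, and for independent data it gives the Larsen–Schalburg rate. Second, we show that geometric mixing permits very long runs, so a logarithm in the *confidence* term is unavoidable (Proposition 4). Third, we show that the certificate is *optimal* under geometric mixing and under polynomial mixing with $r\neq1$ (Theorem 5). Complete proofs are in the supplement.

## 2 Setting and Related Work

Let $Z_t=(X_t,Y_t)$ be a stationary sequence with marginal $P$ on a standard Borel space $\mathcal Z=\mathcal X\times\{-1,+1\}$, and let $S=(Z_1,\dots,Z_n)$. The base class $\mathcal H$ is a finite set of measurable maps $\mathcal X\to[-1,1]$. Its convex hull $\mathcal V(\mathcal H)$ consists of the votes $F=\sum_hw_hh$. The margin, risk, and empirical margin tail are
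$$M_F(x,y)=yF(x),\qquad L(F)=P(M_F\le0),\qquad \widehat T_S(F,\theta)=\frac1n\sum_{t=1}^n\mathbf 1\{M_F(Z_t)\le\theta\}.$$
We write $Pf$ and $\widehat P_Sf$ for true and empirical means. The letters $c,C$ denote positive universal constants that may change between occurrences.

**Definition 1 ($\beta$-mixing and envelopes).** The coefficient $\beta(k)$ is the total-variation distance between the joint law of $((Z_t)_{t\le0},(Z_t)_{t\ge k})$ and the product of its two marginals. An *envelope* is a nonincreasing sequence $b$ with $b(0)=1$, $b(k)\to0$, and $\beta(k)\le b(k)$ for $k\ge1$. We put $b^{-1}(y)=\min\{k\ge1:b(k)\le y\}$.

For independent data, Høgsgaard and Larsen (2025) and Høgsgaard (2026) also treat base classes of finite VC dimension. For dependent data, the blocking method of Yu (1994) underlies the Rademacher bounds of Mohri and Rostamizadeh (2009) and the PAC-Bayes bounds of Ralaivola, Szafranski, and Stempfel (2010).

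In other settings it is known that the variance of a block, rather than its length, can govern the leading term. Examples are classes with bracketing entropy (Doukhan, Massart, and Rio 1995) and the square loss (Ziemann et al. 2024). The function $\Lambda$ below is a truncated form of the squared Doukhan–Massart–Rio norm of an indicator. The exponent $r/(r+1)$ appears in Deb and Mukherjee (2024), and our polynomial confidence term is of Fuk–Nagaev type (Rio 2017).

Our upper bound borrows several tools. Sampling base rules from a vote is the device of Schapire et al. (1998). Larsen and Schalburg (2025) tune the number of draws to the risk level and add a preliminary constant-factor bound, as we do. In place of their contraction step we use a multilevel expansion, in the spirit of Nacu and Peres (2005) and Giles (2008), with the bias cancellation of Quenouille (1956). The variance inequality is due to Viennet (1997). Cantor-like index sets come from Merlevède, Peligrad, and Rio (2009), and averaging over their translates is a fractional cover in the sense of Janson (2004).

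## 3 Uniform Margin Certificates without a Coupling Budget

For $0<\theta\le1$ and $0<\delta<1$, set
$$D=\frac{\log(2|\mathcal H|)}{\theta^2},\qquad u=\log\frac8\delta,\qquad d=D+u,\qquad a=\min\Big\{k\ge1:b(k)\le\frac{kd}n\Big\}.$$
Dependence enters the leading term through two sums, defined for $p>0$:
$$\Lambda(p)=\sum_{k=0}^{a-1}\min\{p,b(k)\},\qquad V(p)=p\sum_{k=0}^{a-1}\log\Big(1+\frac{b(k)}p\Big).$$
Call $s>0$ *admissible* if
$$\sum_{i\ge0:\,2^i\le u}2^ig_i\le s,\qquad\text{where } g_i=b^{-1}\Big(\frac sn\,e^{-u/2^i}\Big).$$
Every sufficiently large $s$ is admissible. Informally, $s$ bounds the length of an unrepresentative stretch that the stream can produce with probability $\delta$.

**Theorem 1 (Finite-class voting-margin certificate).** *Let $S$ be drawn from a stationary process with envelope $b$. Fix $\theta,p\in(0,1]$, $\delta\in(0,1)$, and an admissible $s$. With probability at least $1-\delta$, every $F\in\mathcal V(\mathcal H)$ satisfies*
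$$\min\{L(F),p\}\le\widehat T_S(F,\theta)+C\varepsilon(p),\qquad \varepsilon(p)=\sqrt{\frac{V(p)D+\Lambda(p)u}{n}}+\frac{ps}n.\tag{1}$$

The choice $p=1$ gives an ordinary uniform bound. For smaller $p$, the right side of (1) bounds $L(F)$ whenever it is below $p$, which can be checked on the sample. A union bound over a grid allows $p$ and $\theta$ to be selected afterwards.

The proof has two parts. We first bound an expected supremum by expanding a smooth margin loss over finite families of increasing size. We then prove concentration by splitting the stream into independent pieces one at a time. Each split multiplies a moment generating function by a controlled factor, so its cost is added to $\log(1/\delta)$ instead of being subtracted from $\delta$. Appendix S2 gives the argument.

**Corollary 2 (Geometric mixing).** *Suppose $\beta(k)\le Be^{-k/\tau}$, with $B\ge1$ and $1\le\tau\le n$. With probability at least $1-\delta$, inequality (1) holds simultaneously for all $F$ and all $\theta,p\in(0,1]$, with $\varepsilon(p)$ replaced by*
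$$\varepsilon_{\rm geo}(p)=\sqrt{\frac{\tau p\log(eB/p)\,\big(D\log(e/p)+u\big)}n}+\frac{p\tau u\log(eBn/\tau)}n.$$

For $B=p=1$ the leading term is $\sqrt{\tau(D+u)/n}$, with no logarithm of $n$. The remaining logarithm multiplies neither $\log|\mathcal H|$ nor $1/\theta$.

**Corollary 3 (Polynomial mixing).** *Suppose $\beta(k)\le(k+1)^{-r}$, with $r>0$ and $r\ne1$. For fixed $\theta$ and $p$, inequality (1) holds with probability at least $1-\delta$, with a constant depending only on $r$ and with $\varepsilon(p)$ replaced by*
$$\varepsilon_r(p)=\frac{p}{(n^r\delta)^{1/(r+1)}}+\begin{cases}\sqrt{p^{1-1/r}\,d/n},&r>1,\\[2pt] (d/n)^{r/(r+1)},&r<1.\end{cases}$$

### 3.1 Comparison with blocking and spacing

Suppose $n=2\mu a_0$, $\mu\ge2$, and $4(\mu-1)\beta(a_0)<\delta$, and take $b(k)=\beta(k)$ for $k\ge1$. Then $b(a_0)\le\delta a_0/n$, so $a\le a_0$ and $s=4ua_0$ is admissible. Theorem 1 with $p=1$ bounds the gap by $C\sqrt{d/\mu}$. It therefore implies Theorem 1 of Habib and Shihab (2026), up to a constant, for every mixing rate.

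A stronger baseline applies their spaced-sample transfer to the Larsen–Schalburg theorem. For $b(k)=e^{-k/\tau}$, Corollary 2 replaces that baseline's spacing factor $\log(n/(\tau\delta))$ by $\log(e/p)$. Under polynomial mixing, both earlier routes give $n^{-r/(2r+2)}$ at constant risk. Corollary 3 gives $n^{-1/2}$ for $r>1$ and doubles the exponent for $r<1$.

## 4 Geometric and Polynomial Mixing: Long Runs and a Lower Bound

The logarithm in the last term of $\varepsilon_{\rm geo}$ comes from the following phenomenon.

**Proposition 4 (Long runs under geometric mixing).** *For every sufficiently large integer $R$ there is a stationary binary process $W$ such that $\beta(k)\le e^{-k}$ for all $k\ge1$, $\mathbb P(W_0=1)\le1/R$, and*
$$\mathbb P(W_1=\dots=W_R=1)\ge\exp(-CR/\log R).$$

This also matters for a single statistic. Under geometric strong mixing, the deviation bound of Merlevède, Peligrad, and Rio (2009, Theorem 1) has a second term of order $u\log n\log\log n/n$. For stationary geometrically $\beta$-mixing sequences, Lemma S1 below, applied to $f$ and $1-f$, removes the factor $\log\log n$. Proposition 4 shows that $\log n$ cannot be reduced in a bound that is uniform over such sequences.

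To state optimality, fix $n,\theta,\delta$ and an integer $H$. Let $\mathcal R_b(p)$ be the infimum of all $x$ such that, for every stationary process with envelope $b$ and every class with $|\mathcal H|\le H$,
$$\mathbb P\Big(\min\{L(F),p\}\le\widehat T_S(F,\theta)+x\ \text{ for all }F\in\mathcal V(\mathcal H)\Big)\ge1-\delta.$$
In this context $D=\theta^{-2}\log(2H)$.

**Theorem 5 (Optimality for learned votes).** *There are universal $\theta_0,\delta_0>0$ such that the following holds whenever $\theta\le\theta_0$, $\delta\le\delta_0$, $0<p\le1$, and $H\ge(\log(e/p)/\theta)^{12}$.*

1. *If $b(k)=e^{-k/\tau}$ and $1\le\tau\le n$, then $\mathcal R_b(p)\asymp\min\{p,\varepsilon_{\rm geo}(p)\}$, with $B=1$ and universal constants.*
2. *If $b(k)=(k+1)^{-r}$ and $r\ne1$, then $\mathcal R_b(p)\asymp\min\{p,\varepsilon_r(p)\}$, with constants depending only on $r$.*

For the leading term, we let the stream dwell on rare states and choose a vote that errs on the least visited ones. This adapts the i.i.d. construction of Grønlund, Kamma, and Larsen (2020). For the other term, a long run hides the errors of a fixed vote. Appendices S4 and S5 contain the proofs.

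## 5 Discussion and Conclusion

**Limitations and scope.** The constants have not been optimized, so we claim better rates and make no claim about numerical values at small $n$. The envelope must be known and the base class finite. Theorem 1 covers every envelope, but optimality is proved only for the families and parameter range of Theorem 5. The hard processes depend on the parameters, including $n$. The lower bounds concern uniform certificates, and a particular learning algorithm may do better.

**Summary.** Under geometric mixing, dependence costs a factor $\tau\log(e/p)$ in sample size in the leading term, together with a logarithmic correction at very high confidence. Under polynomial mixing with $r>1$, the rate $n^{-1/2}$ survives and the cost appears in the power of $p$. These costs are necessary, while the further losses from blocking can be removed.

---

# Supplementary Material

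## S1 Positioning against prior work

| Result | $b(k)=e^{-k/\tau}$ | $b(k)=(k+1)^{-r}$, $r\ne1$ | Margin tail on | Improves at small risk |
|---|---|---|---|---|
| Habib–Shihab, Theorem 1 | $\sqrt{\tau D\log(n/\tau)/n}$ | $\sqrt D\,n^{-r/(2r+2)}$ | full sample | no |
| Larsen–Schalburg with spacing | $\sqrt{\tau D\log(n/\tau)/n}$ | $\sqrt D\,n^{-r/(2r+2)}$ | subsample | yes |
| Theorem 1 | $\sqrt{\tau D/n}$ | $(D/n)^{\min\{1/2,\,r/(r+1)\}}$ | full sample | yes |

*Table S1: Order of the gap at constant risk and confidence.*

## S2 Proof of Theorem 1

Besides Hoeffding's inequality, with and without replacement, we use the following results.

**Imported Lemma (Coupling and concentration).**

(a) (Berbee 1979; see Viennet 1997.) *Let $U_1,\dots,U_m$ take values in a standard Borel space. Suppose that for each $i$ the law of $((U_1,\dots,U_{i-1}),U_i)$ is within total variation $\gamma$ of the product of its two marginals. Then there is a coupling with independent $U_i^*$ such that $U_i^*$ has the law of $U_i$ and $\mathbb P(U_i\ne U_i^*)\le\gamma$.*

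(b) (Bernstein.) *A sum of independent centered variables, each at most $B$ and with total variance at most $v$, exceeds $\sqrt{2vy}+By$ with probability at most $e^{-y}$.*

(c) (Bousquet 2002; Boucheron, Lugosi, and Massart 2013, Theorem 12.5.) *Let $G=\sup_f\sum_iU_{i,f}$ over a countable index set, where the vectors $(U_{i,f})_f$ are i.i.d. and centered, $U_{i,f}\le B$, and $\sum_i\mathbb EU_{i,f}^2\le v$. For $0\le\lambda\le1/B$,*
$$\log\mathbb Ee^{\lambda(G-\mathbb EG)}\le\lambda^2(v+2B\,\mathbb EG).$$

Parts (b) and (c) require only an upper bound on the summands.

Let $(\widetilde Z_{i,1},\dots,\widetilde Z_{i,a})$, for $i\le\lfloor n/a\rfloor$, be independent copies of $(Z_1,\dots,Z_a)$, and put
$$\mathbb Gf=\frac1n\sum_{i,t}\big(Pf-f(\widetilde Z_{i,t})\big).$$
We repeatedly use that $\Lambda$ is nondecreasing, that $\Lambda(q)/q$ is nonincreasing, and that $\Lambda\le V/\log2$.

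### S2.1 Concentration

**Lemma S1.** *Let $\mathcal F$ be a sup-norm separable class of functions $\mathcal Z\to[0,1]$ with $Pf\le p$, and let $\mathcal E=\mathbb E\sup_{f\in\mathcal F}\mathbb Gf$. With probability at least $1-\delta/2$,*
$$\sup_{f\in\mathcal F}(Pf-\widehat P_Sf)\le C\Big(\mathcal E+\sqrt{\frac{\Lambda(p)u}n}+\frac{ad}n+\frac{ps}n\Big).$$

*Proof.* We may assume $p\le1$. For an index set $I$, let $G(I)=\sup_f\sum_{t\in I}(Pf-f(Z_t))$. This is subadditive over disjoint sets and is at most $p|I|$. Jensen's inequality gives the following fact.

(J) Adding an independent centered term inside the supremum cannot decrease $\mathbb EG$, or $\mathbb Ee^{\lambda G}$ for $\lambda\ge0$.

*Step 1: cells and segments.* Let $\ell=a\lceil d/u\rceil$. Then
$$\ell u\le2ad,\qquad b(\ell)\le b(a)\le ad/n\le\ell u/n.$$
Let $J\ge0$ be minimal with $\sigma:=2^J\ell\ge s$, so that $\sigma\le\ell+2s$. If $\sigma>n$, the claim follows from $Pf\le p$. Assume $\sigma\le n$.

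Cut the stream into *cells* of length $\ell$. The leftover observations contribute at most $p\ell$. Group the cells into *segments* of $2^J$ cells, the last possibly incomplete. We treat the odd segments; the even ones are handled identically.

There are at most $n/\sigma$ odd segments. Since $\sigma\ge s\ge g_0$, part (a) replaces them by independent copies, except with probability $(n/\sigma)b(\sigma)\le e^{-u}$. From now on they are independent, and $G_{\rm odd}$ denotes their supremum.

*Step 2: translates of a Cantor set.* Let $\gamma_i=\lceil g_i/\ell\rceil$ if $2^i\le u$, and $\gamma_i=1$ otherwise. Arrange $2^J$ cells on a line as the leaves of a binary tree of depth $J$, leaving $\gamma_i$ unused cells between the two halves of each node at depth $i$. By admissibility, the number of cells this pattern spans is
$$2^J+\sum_{i<J}2^i\gamma_i\le2\cdot2^J+s/\ell\le3\cdot2^J.$$
Translate the pattern by $y$ cells from the start of a segment, for $-3\cdot2^J\le y<2^J$, and intersect it with that segment. Every cell of the segment lies in exactly one quarter of these translates. Let $I_y$ be the union of the $y$-th translates over all odd segments. Then $G_{\rm odd}/4$ is at most the average of the $G(I_y)$, so
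$$\mathbb Ee^{\lambda G_{\rm odd}/4}\le\max_y\mathbb Ee^{\lambda G(I_y)}.$$

*Step 3: splitting.* Fix $y$ and $0<\lambda\le u/(p\sigma)$. Working from the roots downward, replace one node at a time by independent copies of its two halves. At every stage the pieces are independent, and each has its original law.

A node at depth $i$ holds at most $\sigma2^{-i}$ observations, and splitting it changes their law by at most $b(\gamma_i\ell)$ in total variation. If $G'$ is the supremum computed from the other pieces, then $0\le e^{\lambda G}\le e^{u/2^i}e^{\lambda G'}$. Conditioning on the other pieces and then using (J) gives
$$\mathbb E_{\rm before}e^{\lambda G}\le\mathbb E_{\rm after}e^{\lambda G}+b(\gamma_i\ell)e^{u/2^i}\,\mathbb Ee^{\lambda G'}\le\big(1+b(\gamma_i\ell)e^{u/2^i}\big)\mathbb E_{\rm after}e^{\lambda G}.$$
The logarithm of the product of all these factors is at most
$$\frac n\sigma\sum_{i<J}2^ib(\gamma_i\ell)e^{u/2^i}\le\sum_{2^i\le u}2^i+e\,\frac n\ell\, b(\ell)\le5u.$$
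Using (J) once more,
$$\mathbb Ee^{\lambda G_{\rm odd}/4}\le e^{5u}\,\mathbb Ee^{\lambda G^*},$$
where $G^*$ is the supremum computed from $\lfloor n/\ell\rfloor$ independent cells.

*Step 4: independent cells.* Cut the cells into blocks of length $a$, and apply (a) separately to the odd and even blocks. A mismatched block changes the supremum by at most $a$, so (J) gives $\mathbb EG^*\le2n\mathcal E+nb(a)$.

Each centered cell sum is at most $p\ell$. Also $\operatorname{Cov}(f(Z_0),f(Z_k))\le\min\{p,b(k)\}$, so the total variance is at most $v=2n(\Lambda(p)+\ell b(a))$. Take
$$\lambda=\min\big\{\sqrt{u/v},\ 1/(p\ell),\ u/(p\sigma)\big\}.$$
By (c) and Markov's inequality, except with probability $e^{-u}$,
$$G_{\rm odd}/4\le3\mathbb EG^*+\lambda v+6u/\lambda\le3\mathbb EG^*+7\sqrt{vu}+6p\ell u+6p\sigma.$$
The inequalities of Step 1 reduce this to the claimed order. The total failure probability over both parities is at most $4e^{-u}=\delta/2$. ∎

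### S2.2 The expected supremum

*A variance weight.* We recall Viennet's argument. For $k\ge1$, the measure $|\mathcal L(Z_0,Z_k)-P\otimes P|$ has mass at most $2b(k)$, and each of its marginals is at most $2P$. Let $\omega_k$ be one quarter of the sum of the two marginal densities with respect to $P$. Then $0\le\omega_k\le1$ and $P\omega_k\le b(k)$. The inequality $2|f(z)f(z')|\le f(z)^2+f(z')^2$ gives $|\operatorname{Cov}(f(Z_0),f(Z_k))|\le2P(\omega_kf^2)$. With $\omega_0=1$ and $\omega=\sum_{k<a}\omega_k$, we obtain
$$\operatorname{Var}\sum_{t=1}^af(Z_t)\le4aP(\omega f^2),\qquad P(\omega\mathbf 1_A)\le\Lambda(P(A)).\tag{S1}$$

*A partition of $\mathcal Z$.* For $j\ge0$, put
$$q_j=pe^{2^j},\qquad v_j=\Lambda(q_j)/q_j,\qquad\eta_j=e^{-2^{j+1}},\qquad\alpha_j=2^{-3j/2}.$$
We have $P(\omega>v_j)\le q_j$. Indeed, if this probability were $\pi>q_j$, then (S1) would give $v_j\pi<\Lambda(\pi)\le v_j\pi$.

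Let $j_*$ be the first index with $q_j\ge1$, so that $2^{j_*}p\le2p\log(e/p)\le2$. Define increasing sets by $A_j=\{\omega>v_j\}$ for $j<j_*$ and $A_j=\mathcal Z$ for $j\ge j_*$. Put $R_0=A_0$ and $R_j=A_j\setminus A_{j-1}$. Then $P(A_j)\le q_j$ for all $j$, and $\omega\le v_{j-1}$ on $R_j$ for $j\ge1$. The function $\eta=\sum_j\eta_j\mathbf 1_{R_j}$ satisfies $P\eta\le p\sum_je^{-2^j}\le p$.

For $y\ge0$ we have $\sum_j2^j\min\{1,ye^{-2^j}\}\le C\log(1+y)$. For $y\le e$ this holds because the sum is at most $Cy$, and for $y>e$ it follows by splitting the sum at $2^j=2\log y$. Taking $y=b(k)/p$ and summing over $k<a$ gives
$$\sum_j2^jv_j\le CV(p)/p.\tag{S2}$$

*Sampled votes.* Fix a smooth $\chi:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,0]$ and to $0$ on $[1/4,\infty)$. Let $\phi(x)=\chi(x/\theta)^3$. Then
$$|\phi''|\le C\theta^{-2}\phi^{1/3},\qquad|\phi'''|\le C\theta^{-3}.$$
Let $N_j=2^j\lceil64/\theta^2\rceil$. At level $j$, take $N=4N_j$ and a tuple $\mathbf h\in\mathcal H^N$. For $z=(x,y)$, let $\bar m$ be the mean of the $N$ numbers $yh_i(x)$. Let $U_m$ be the average, over all $m$-element subsets of the indices, of $\phi$ evaluated at the subset mean. Define three functions of $z$:
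$$\zeta_j=2U_{N/2}-U_{N/4},\qquad\xi_j=2U_N-3U_{N/2}+U_{N/4},\qquad\iota_j=\mathbf 1\{\bar m\le3\theta/4\}.$$
We identify a vote with its weight vector, and write $\mathbb E_F$ for expectation when the $h_i$ are drawn independently from those weights. Put $\psi_F=\sum_j\mathbf 1_{R_j}\mathbb E_F\iota_j$.

**Lemma S2.** *Let $\varepsilon_0=\sqrt{V(p)D/n}+aD/n$ and $E_F=\{M_F\le\theta/2\}$. There is a random variable $\Gamma\ge0$ with $\mathbb E\Gamma\le C$ such that, for all $F$,*
$$\mathbb G\phi(M_F)\le C\Gamma\varepsilon_0\Big(1+\frac{P(E_F)}p\Big),\qquad\mathbb G\psi_F\le C\Gamma\varepsilon_0\Big(1+\frac{P\psi_F}p\Big).$$

*Proof. Step 1: cancellation.* Let $\hat\sigma^2\le1$ be the variance of the $N$ numbers $yh_i(x)$. The mean of a random $m$-subset has expectation $\bar m$ and variance $\hat\sigma^2(N-m)/(m(N-1))$. By Hoeffding's inequality, its third absolute central moment is at most $Cm^{-3/2}$. With $\kappa=\hat\sigma^2\phi''(\bar m)/(2(N-1))$, Taylor's theorem gives
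$$U_N=\phi(\bar m),\qquad U_{N/2}=\phi(\bar m)+\kappa+O(\alpha_j),\qquad U_{N/4}=\phi(\bar m)+3\kappa+O(\alpha_j).$$
Young's inequality gives $|\kappa|\le C2^{-j}\phi(\bar m)^{1/3}\le\phi(\bar m)+C\alpha_j$. Hence, for every $\mathbf h$ and $z$,
$$|\xi_j|\le C\alpha_j,\qquad\zeta_j\ge-C\alpha_j,\qquad|\zeta_j|\le2.\tag{S3}$$

*Step 2: expansion.* For $m\ge N_j$, Hoeffding's inequality gives $0\le\mathbb E_FU_m\le\mathbf 1_{E_F}+\eta_j$. Thus
$$\mathbb E_F|\zeta_j|,\ \mathbb E_F|\xi_j|\le6(\mathbf 1_{E_F}+\eta_j).\tag{S4}$$
The quantity $\mathbb E_FU_m$ does not depend on $N$, and it converges uniformly to $\phi(M_F)$ as $m\to\infty$. Therefore $\mathbb E_F\xi_j=\mathbb E_F\zeta_{j+1}-\mathbb E_F\zeta_j$, and telescoping from level $j$ on $R_j$ gives the uniformly convergent expansion
$$\phi(M_F)=\sum_j\mathbb E_F[\zeta_j\mathbf 1_{R_j}]+\sum_j\mathbb E_F[\xi_j\mathbf 1_{A_j}].\tag{S5}$$

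*Step 3: a union bound.* Let $\mathcal K_j$ consist of the functions $\zeta_j\mathbf 1_{R_j}$, $\xi_j\mathbf 1_{A_j}$, and $\iota_j\mathbf 1_{R_j}$ as $\mathbf h$ varies. This family does not depend on $F$, and it has at most $3|\mathcal H|^{4N_j}\le e^{C2^jD}$ members. By (S3), the centered block sums of any $f\in\mathcal K_j$ are at most $a(P|f|+C\alpha_j)$.

Apply (b) at level $y2^jD$, with the variance bound (S1). For $y\ge C$, the failure probabilities summed over $j$ and $\mathcal K_j$ are at most $Ce^{-cy}$. So there is $\Gamma\ge0$ with $\mathbb E\Gamma\le C$ such that, for all $j$ and $f\in\mathcal K_j$,
$$\mathbb Gf\le\Gamma\left(\sqrt{\frac{2^jP(\omega f^2)D}n}+2^j\big(P|f|+\alpha_j\big)\frac{aD}n\right).\tag{S6}$$

*Step 4: summation.* Let $f_j=\zeta_j\mathbf 1_{R_j}$ for all $j$, or $f_j=\iota_j\mathbf 1_{R_j}$ for all $j$. Put $\pi_j=\mathbb E_FP|f_j|$ and $\rho=1+\sum_j\pi_j/p$. For $j=0$, (S1) gives $P(\omega f_0^2)\le4\Lambda(ep)\le CV(p)$. For the other levels, Cauchy–Schwarz and (S2) give
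$$\sum_{j\ge1}\sqrt{2^j\,\mathbb E_FP(\omega f_j^2)}\le\sum_{j\ge1}\sqrt{2^{j+1}v_{j-1}\pi_j}\le C\sqrt{\rho V(p)}.$$
Moreover, $\sum_j2^j(\pi_j+\alpha_j)\le2^{j_*}\rho p+C\le C\rho$. Averaging (S6) with Jensen's inequality yields $\sum_j\mathbb E_F\mathbb Gf_j\le C\Gamma\rho\varepsilon_0$.

For $\iota_j$ we have $\sum_j\pi_j=P\psi_F$, which proves the second claim. For $\zeta_j$, (S4) gives $\sum_j\pi_j\le6(P(E_F)+p)$, which handles the first sum in (S5).

For the second sum, (S1), (S3), and (S4) give
$$\mathbb E_FP(\omega\xi_j^2\mathbf 1_{A_j})\le C\alpha_j\big(\Lambda(P(E_F))+\eta_j\Lambda(q_j)\big)\le C\alpha_j\Lambda(p)\Big(1+\frac{P(E_F)}p\Big),$$
and $P|\xi_j|\le C\alpha_j$. Both $\sum_j\sqrt{2^j\alpha_j}$ and $\sum_j2^j\alpha_j$ converge, so (S6) completes the proof. ∎

### S2.3 Completing the proof

Let $\varepsilon_1=\varepsilon(p)+ad/n$, and let $K\ge4$ be a constant chosen below. We divide the votes into two deterministic groups. In each group the functions we use depend continuously on the weights in sup norm, so Lemma S1 applies.

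*Votes with $P(E_F)>Kp$.* Put $\tilde\psi_F=(\psi_F-\eta)_+$. By Hoeffding's inequality, $\psi_F\le\eta$ where $M_F>\theta$, and $\psi_F\ge1-\eta$ on $E_F$. Since $\eta\le e^{-2}$,
$$\tfrac12\mathbf 1_{E_F}\le\tilde\psi_F\le\mathbf 1\{M_F\le\theta\}.$$
Let $f_F=t_F\tilde\psi_F$ with $t_F=2p/P\tilde\psi_F\le4/K$, so that $Pf_F=2p$. From $\psi_F-\eta\le\tilde\psi_F\le\psi_F$ we get $t_FP\psi_F\le3p$ and
$$\mathbb Gf_F\le t_F\mathbb G\psi_F+\frac4{Kn}\sum_{i,t}\eta(\widetilde Z_{i,t}).$$
Lemma S2 bounds the expected supremum by $C\varepsilon_0+4p/K$. By Lemma S1 at level $2p$, with probability at least $1-\delta/2$ every such vote satisfies
$$2p-\widehat T_S(F,\theta)\le C_1(\varepsilon_1+p/K),$$
where $C_1$ does not depend on $K$. Taking $K=\max\{4,C_1\}$ gives $p\le\widehat T_S(F,\theta)+C_1\varepsilon_1$.

*Votes with $P(E_F)\le Kp$.* Take $f_F=\phi(M_F)$. Then $L(F)\le Pf_F\le Kp$ and $\widehat P_Sf_F\le\widehat T_S(F,\theta)$. The two lemmas give $L(F)\le\widehat T_S(F,\theta)+C\varepsilon_1$ for all such votes, with probability at least $1-\delta/2$.

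It remains to remove $ad/n$. If $a\ge2$, minimality gives $b(a-1)>ad/(2n)$, and if $a=1$ then $\Lambda(p)=p$. In both cases $\Lambda(p)\ge\frac a2\min\{p,ad/n\}$, so
$$\min\{p,ad/n\}\le\sqrt{2\Lambda(p)d/n}\le C\varepsilon(p).$$
If $ad/n\le p$, this gives $\varepsilon_1\le C\varepsilon(p)$. Otherwise $p\le C\varepsilon(p)$ and (1) is trivial. ∎

## S3 Proofs of Corollaries 2 and 3

*Geometric mixing.* Take $b(k)=\min\{1,Be^{-k/\tau}\}$. At most $\tau\log(eB/p)$ indices have $b(k)>p$, and the remaining values of $b$ sum to at most $2\tau p$. Hence
$$\Lambda(p)\le3\tau p\log(eB/p),\qquad V(p)\le3\tau p\log(eB/p)\log(e/p).$$
If $n<\tau u$ or $n<\tau\log(eB)$, then $\varepsilon_{\rm geo}(p)\ge p$ and there is nothing to prove. Otherwise let $s=3\tau u\log(eBn/\tau)$. Then $g_i\le1+\tau\log(Bn/(\tau u))+\tau u2^{-i}$, and
$$\sum_{2^i\le u}2^ig_i\le2\tau u\Big(1+\log\frac{Bn}{\tau u}\Big)+\tau u(1+2\log u)\le s.$$
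This proves the bound for fixed $p$ and $\theta$.

Apply it at $p=2^{-i}$ and $\theta=2^{-j}$, for $i,j\ge0$, with failure probability $\delta2^{-i-j-2}$. This increases $u$ by $\Delta=(i+j+2)\log2$. The square-root term absorbs its own increase because $\Delta\le CD\log(e/p)$. It also absorbs the increase in the last term, because $\sqrt p\,\Delta\le C\sqrt D$ and $\log(eBn/\tau)\le C\sqrt{(n/\tau)\log(eB)}$. For general values, round $p$ up and $\theta$ down to the grid. ∎

*Polynomial mixing.* For $r>1$,
$$V(p)\le p\int_0^\infty\log(1+x^{-r}/p)\,dx=C_rp^{1-1/r}.$$
For $r<1$ we may assume $d\le n$. Then $a\le\lceil(n/d)^{1/(r+1)}\rceil$ and $V(p)\le\sum_{k<a}b(k)\le C_ra^{1-r}$.

Finally, $b^{-1}(y)\le1+y^{-1/r}$. For every $s\ge s_0:=(ne^u)^{1/(r+1)}$ we therefore have
$$\sum_{2^i\le u}2^ig_i\le2u+(n/s)^{1/r}\big(e^{u/r}+2ue^{u/(2r)}\big)\le C_rs_0.$$
So $s=\max\{1,C_r\}s_0$ is admissible, and Theorem 1 gives the claim. ∎

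## S4 Proof of Proposition 4

Let $m=\lceil\sqrt R\,\rceil$ and $\epsilon=R^{-3}$. We construct a stationary random set $\Xi\subseteq\mathbb Z$ by prescribing $\mathbb P(A\subseteq\Xi)$ for all finite $A$.

*Step 1: a rank function.* Call sets with at most one point *scattered*. Recursively, call $A'\cup A''$ scattered if $A'$ and $A''$ are nonempty and scattered and
$$\min A''-\max A'\ge\min\{m(|A'|+|A''|),\,R\}.$$
By induction, subsets of scattered sets are scattered. A scattered set with $j\ge1$ points and diameter less than $R$ has diameter at least $mj\log_2j$. This also follows by induction, since $j'\log_2j'+j''\log_2j''+j\ge j\log_2j$ when $j=j'+j''$.

Let $\operatorname{rk}(A)$ be the largest size of a scattered subset of $A$. Rank is monotone and subadditive. It is additive on $A'\cup A''$ whenever
$$\min A''-\max A'\ge\min\{m(\operatorname{rk}A'+\operatorname{rk}A''),\,R\}.\tag{S7}$$
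Split a finite set into *clusters* at every gap of size at least $R$. Define
$$\rho(A)=\epsilon^{|A|}e^{-4m\operatorname{rk}(A)}\,\mathbf 1\{\text{every cluster of }A\text{ has at most }R\text{ points}\}.$$
This function is translation invariant and multiplicative over clusters.

For $t\notin A$, let $K$ be the cluster of $t$ in $A\cup\{t\}$. Put $\lambda_t(A)=0$ if $|K|>R$, and $\lambda_t(A)=\rho(K)/\rho(K\setminus\{t\})$ otherwise. Then
$$\rho(A\cup\{t\})=\lambda_t(A)\rho(A),\qquad0\le\lambda_t(A)\le\epsilon,$$
and $\lambda_t(A)$ depends only on $A\cap[t-R^2,t+R^2]$.

*Step 2: existence.* We adapt the induction behind the local lemma (Erdős and Lovász 1975); defining a law by inclusion–exclusion in this way follows Shearer (1985). For disjoint finite $A,U$, let
$$Q(A,U)=\sum_{T\subseteq U}(-1)^{|T|}\rho(A\cup T).$$
For $t\notin A\cup U$ we have $Q(A,U\cup\{t\})=Q(A,U)-Q(A\cup\{t\},U)$. We prove by induction on $|U|$ that
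$$Q(A,U)\ge0,\qquad Q(A\cup\{t\},U)\le2\epsilon Q(A,U).$$
The case $U=\emptyset$ follows from Step 1. By the induction hypothesis, adding a point to a second argument of size less than $|U|$ multiplies $Q$ by a factor in $[1-2\epsilon,1]$. This proves nonnegativity. With $U'=U\setminus[t-R^2,t+R^2]$, it also gives, for $R\ge8$,
$$Q(A\cup\{t\},U)\le Q(A\cup\{t\},U')=\lambda_t(A)Q(A,U')\le\epsilon(1-2\epsilon)^{-2R^2}Q(A,U)\le2\epsilon Q(A,U).$$
Thus $\mu_I(A)=Q(A,I\setminus A)$ defines consistent probability laws on the subsets of finite sets $I$. Kolmogorov's theorem gives a stationary $\Xi$ with $\mathbb P(A\subseteq\Xi)=\rho(A)$.

*Step 3: mixing.* Let $I=I_-\cup I_+$ be finite, with $I_-\subset(-\infty,0]$ and $I_+\subset[g,\infty)$ for some $g\ge1$. Write $A_\pm=A\cap I_\pm$. As a measure on $\{0,1\}^I$,
$$\mu_I=\sum_{A\subseteq I}\rho(A)\bigotimes_{t\in A}(\boldsymbol\delta_1-\boldsymbol\delta_0)\bigotimes_{t\in I\setminus A}\boldsymbol\delta_0,$$
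where $\boldsymbol\delta_0,\boldsymbol\delta_1$ are point masses. The product $\mu_{I_-}\otimes\mu_{I_+}$ has the same expansion with coefficients $\rho(A_-)\rho(A_+)$.

The coefficients differ only if $A$ has a cluster $K$ meeting both sides. Such a cluster is unique and requires $g<R$, and the difference is then $[\rho(K)-\rho(K_-)\rho(K_+)]\rho(A\setminus K)$. For fixed $K$, the set $A\setminus K$ ranges over all subsets of $I_K=\{t\in I:\operatorname{dist}(t,K)\ge R\}$. Summing over it produces the probability measure $\mu_{I_K}$. Therefore
$$d_{\rm TV}(\mu_I,\mu_{I_-}\otimes\mu_{I_+})\le\sum_K2^{|K|}\,|\rho(K)-\rho(K_-)\rho(K_+)|.$$

Both terms in each difference lie in $[0,\epsilon^{|K|}e^{-4m\operatorname{rk}(K)}]$. If they differ, then either $|K|>R>g$, or (S7) fails and so $g<2m\operatorname{rk}(K)$. In both cases the difference is at most $(e\epsilon)^{|K|}e^{-g-2m}$.

A cluster $K$ of size $j$ is determined by its last nonpositive point, the position of that point within $K$, and its $j-1$ gaps. So there are at most $jR^j$ of them. Taking the supremum over $I$, for large $R$ we obtain
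$$\beta_\Xi(g)\le e^{-g-2m}\sum_{j\ge2}j(2e\epsilon R)^j\le e^{-g-2m}.$$

*Step 4: runs.* Let $W_t=\mathbf 1\{\Xi\cap(t-m,t]\ne\emptyset\}$. Then $\mathbb P(W_0=1)\le m\epsilon e^{-4m}\le1/R$. For $k\ge m$ we have $\beta_W(k)\le\beta_\Xi(k-m+1)\le e^{-k}$. For $1\le k<m$, the future of $W$ agrees with a function of $\Xi\cap[1,\infty)$ unless $W_0=1$, so
$$\beta_W(k)\le\beta_\Xi(1)+2m\epsilon e^{-4m}\le e^{-k}.$$

Let $A=\{1,1+m,1+2m,\dots\}\cap[1,R]$, so that $|A|\le m$. Its rank $j$ satisfies $mj\log_2j\le R$. Considering $j\le R^{1/4}$ and $j>R^{1/4}$ separately gives $mj\le CR/\log R$. Hence
$$\mathbb P(W_1=\dots=W_R=1)\ge\rho(A)\ge R^{-3m}e^{-4mj}\ge e^{-CR/\log R}.\qquad∎$$

## S5 Proof of Theorem 5

The upper bounds follow from Corollaries 2 and 3 and the trivial bound $\mathcal R_b(p)\le p$. To prove $\mathcal R_b(p)\ge x$, it suffices to find a process for which, with probability greater than $\delta$, some vote has $L(F)\le p$ and $L(F)-\widehat T_S(F,\theta)\ge x$. We always take $Y_t\equiv1$. Note that $\mathcal R_b$ is nondecreasing in $p$.

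**Imported Lemma (Lower tails).** *Let $U$ be binomial with mean $\mu$ and success probability at most $1/2$.*

(d) (Klein and Young 2015.) *If $3\le y\le\mu/4$, then $\mathbb P(U\le\mu-\sqrt{\mu y})\ge e^{-9y}$.*

(e) (Greenberg and Mohri 2014, applied to the number of failures; immediate for at most two trials.) *$\mathbb P(U\le\mu)\ge1/4$.*

(f) (Dubhashi and Ranjan 1998.) *Multinomial counts $U_i$ satisfy $\mathbb P(U_i>x\text{ for all }i)\le\prod_i\mathbb P(U_i>x)$.*

### S5.1 The leading term

**Lemma S3.** *Let $k\ge1$ and $K\ge2$ be integers with $2Kp\le b(k-1)$ and $H\ge(\max\{1,\log K\}/\theta)^{12}$. If $\theta\le\theta_0$ and $\delta\le\delta_0$, then*
$$\mathcal R_b(p)\ge c\min\Big\{p,\sqrt{\frac{pk(D\log K+u)}n}\Big\}.$$

*Proof. Step 1: the base class.* Let $1\le m\le c_0D$ be an integer, with $c_0$ a small constant, and let $\mathcal X=([m]\times[K])\cup\{*\}$. A *transversal* $A$ contains one point from each of the $m$ rows. We construct $\mathcal H$ so that for every transversal some vote $F_A$ is negative on $A$ and exceeds $\theta$ elsewhere.

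Let $G=\lfloor\sqrt H\rfloor$. Take the constant function $1$, together with $G-1$ groups of $G$ independent uniformly random sign functions on $[m]\times[K]$, all equal to $1$ at $*$. In each group select the first function minimizing $\sum_{x\in A}h(x)$.

By symmetry, the selected function has expectation $-\kappa\mathbf 1_A$ on $[m]\times[K]$, where $\kappa m$ is the expected maximum of $G$ independent sums of $m$ random signs. The standard estimate for this maximum gives $\kappa\ge c\min\{1,\sqrt{(\log G)/m}\}$. This is at least $8\theta$ when $c_0$ and $\theta_0$ are small.

Let $\bar h_A$ be the average of the selected functions. By Hoeffding's inequality, it is within $\theta$ of its expectation at every point and for every $A$, except with probability $2mK^{m+1}e^{-(G-1)\theta^2/2}$. This is less than one for small $\theta_0$, because $(G-1)\theta^2\ge\frac12H^{1/6}\theta^{-2}\log K$. Fix such a class and take $F_A=3\theta+(1-3\theta)\bar h_A$.

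*Step 2: the process.* Mark each time independently with probability $Kp/k$, and give each mark an independent uniform label in $[m]\times[K]$. Let $X_t$ be the label of the latest mark in $(t-k,t]$, or $*$ if there is none.

Then $\beta(j)=0$ for $j\ge k$. Resampling the marks in $(-k,0]$ makes the future independent of the past and changes it with probability at most $2Kp\le b(k-1)$. So $b$ is an envelope. With $q=P(X\ne*)\in[Kp/2,Kp]$, we have $L(F_A)=q/K\in[p/2,p]$, and $\widehat T_S(F_A,\theta)$ is the empirical frequency of $A$.

Put $\nu=np/k$. The constants are chosen in this order: $C_3$ large, then $C_2$ and $1/\theta_0$ large, then $\delta_0$ small. If $\nu\le C_2$, take $m=1$. A fixed transversal is unvisited with probability at least $(1-p/k)^{n+k}\ge e^{-2C_2-2}>\delta$, which gives a gap of at least $p/2$.

Now assume $\nu>C_2$. If $\log K\le\nu/C_3$, take $m=\lfloor\min\{c_0D,\nu/(C_3\log K)\}\rfloor$. Otherwise take $m=1$ and decrease $K$ to $\lfloor e^{\nu/C_3}\rfloor$, which preserves the hypotheses. Writing $K_0$ for the original value, in both cases
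$$c\min\{D\log K_0,\nu\}\le m\log K\le\nu/C_3.\tag{S8}$$

*Step 3: reduction to counts.* Call a mark at $t\in[1,n-k+1]$ *full* if $(t,t+k)$ contains no mark. The number $N$ of full marks has mean at least $K\nu/4$. Its variance is at most its mean, since any two of its indicators are independent or mutually exclusive. The number $T$ of times in $[1,n]$ with $X_t\ne*$ has mean $nq$ and variance at most $2nkq\le2k^2K\nu$. By Chebyshev's inequality, with probability at least $1/2$,
$$N\ge K\nu/8,\qquad T\le nq+3k\sqrt{K\nu}\le2kK\nu.$$
Condition on such mark times.

Suppose $A$ is chosen using only the labels of full marks, and let $\Delta_A$ be $N/K$ minus the number of those labels that lie in $A$. Given these labels, the time spent in $A$ because of the other marks has mean $(T-kN)/K$ and variance at most $kT/K\le2k^2\nu$. So, with conditional probability at least $1/2$,
$$L(F_A)-\widehat T_S(F_A,\theta)\ge\frac kn\big(\Delta_A-5\sqrt\nu\big).\tag{S9}$$

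*Step 4: two choices of $A$.* For a fixed $A$, apply (d) with $y=\min\{\nu/32,u/18\}$. With probability at least $e^{-u/2}$ we get $\Delta_A\ge\sqrt{\nu y/8}\ge10\sqrt\nu$. Since $e^{-u/2}/4>\delta$, (S9) gives
$$\mathcal R_b(p)\ge c\min\{p,\sqrt{pku/n}\}.$$

Next let $A$ contain the least frequent full-mark label of each row. Then $\Delta_A$ is the sum over rows of the average count minus the minimum count, and each summand is nonnegative. With probability at least $1/2$, a given row has average count $\mu\ge\nu/(16m)$. Condition on its total and apply (d) with $y=\max\{3,(\log K)/9\}$, which (S8) permits. Each count in the row is at most $\mu-\sqrt{\mu y}$ with probability at least $e^{-27}/K$. By (f), some count is this small with probability at least $c$.

Markov's inequality, applied to the number of rows where this fails, shows that with probability at least $c$ it happens in at least $cm$ rows. Then $\Delta_A\ge c\sqrt{\nu m\log K}$, which exceeds $10\sqrt\nu$ by the choice of constants. By (S8) and (S9),
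$$\mathcal R_b(p)\ge c\min\{p,\sqrt{pkD\log K_0/n}\}.$$
The two bounds together prove the lemma. ∎

For $b(k)=e^{-k/\tau}$, monotonicity lets us assume $p\le1/16$. Take $K=\lfloor p^{-1/2}/2\rfloor$ and $k=1+\lfloor\frac\tau2\log(1/p)\rfloor$. Lemma S3 gives the square-root term of $\varepsilon_{\rm geo}(p)$, truncated at $p$.

For $b(k)=(k+1)^{-r}$ and $p\le1/4$, take $K=2$ and $k=\lfloor(4p)^{-1/r}\rfloor$. This gives
$$\mathcal R_b(p)\ge c_r\min\{p,\sqrt{p^{1-1/r}d/n}\}.$$
With monotonicity, this is the required term for $r>1$. For $r<1$, apply it at $p'=\frac14\min\{p,(d/n)^{r/(r+1)}\}$ to get $\mathcal R_b(p)\ge c_rp'$.

### S5.2 The confidence term

**Lemma S4.** *Suppose a stationary binary process $W$ has envelope $b$, and that for some $\sigma>0$,*
$$\mathbb P(W_0=1)\le\frac{\sigma}{2n},\qquad\mathbb P\Big(\sum_{t=1}^nW_t\ge\sigma\Big)>4\delta.$$
*If $\theta<1$, then $\mathcal R_b(p)\ge p\sigma/(4n)$.*

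*Proof.* Let $X_t=(1-W_t)\xi_t$, where the $\xi_t$ are i.i.d. Bernoulli$(p/2)$ and independent of $W$. This process also has envelope $b$. The single rule $F(x)=1-2x$ has risk between $\frac p2(1-\frac\sigma{2n})$ and $\frac p2$. Given any $W$ with $\sum_{t\le n}W_t\ge\sigma$, part (e) shows that $\widehat T_S(F,\theta)\le\frac p2(1-\frac\sigma n)$ with probability at least $1/4$. ∎

*Polynomial mixing.* Let $\sigma=\min\{\lceil n/2\rceil,\lfloor(n/(64\delta))^{1/(r+1)}\rfloor\}$. Mark times independently with probability $32\delta/n$, and let $W_t=1$ if $(t-\sigma,t]$ contains a mark. As in Lemma S3, $b$ is an envelope because $64\delta\sigma/n\le\sigma^{-r}$. For $\delta\le1/64$ we have $\mathbb P(W_0=1)\le\sigma/(2n)$, and a mark falls in $[1,\lceil n/2\rceil]$ with probability at least $8\delta$. Lemma S4 gives
$$\mathcal R_b(p)\ge c\min\{p,\ p(n^r\delta)^{-1/(r+1)}\}.$$

*Geometric mixing.* Put $n'=n/\tau$. If $n'$ is bounded by a constant, or if $u\le n'/\log^2(en')$, the square-root term already has order at least $\min\{p,\varepsilon_{\rm geo}(p)\}$. Otherwise take $R=\lfloor\min\{n',c_1u\log n'\}\rfloor$. For large $n'$ we have $R\ge(n')^{2/3}$. For small $c_1$, the run in Proposition 4 therefore has probability at least $e^{-u/2}$.

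Slow that process down by advancing it, at each step, independently with probability $\alpha=\min\{1,2/\tau\}$. The result is stationary. Given that it advances $j$ times between times $0$ and $k$, its past and future keep their unconditional laws and are within $e^{-j}$ of independent. Hence
$$\beta(k)\le(1-\alpha+\alpha/e)^k\le e^{-k/\tau}.$$
Let $\sigma=\lfloor R\tau/4\rfloor\le n$. By Markov's inequality, the process advances fewer than $R$ times during $[1,\sigma]$ with probability at least $1/2$. It thus equals $1$ throughout $[1,\sigma]$ with probability at least $e^{-u/2}/2>4\delta$. Also $1/R\le\sigma/(2n)$, because $R^2\ge16n'$. Lemma S4 gives
$$\mathcal R_b(p)\ge c\min\Big\{p,\frac{p\tau u\log(en/\tau)}n\Big\}.$$

In each family, taking the larger of the bounds from S5.1 and S5.2 proves Theorem 5. ∎
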